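\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\argmin}{\mathop{\mathrm{arg\,min}}}
\newcommand{\dom}{\mathop{\mathrm{dom}}}
\allowdisplaybreaks

\title{Sobolev stability of SQP and prox-linear directions\\ under the Mangasarian--Fromovitz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When multipliers need not be unique, the search direction of a sequential quadratic programming (SQP) or prox-linear method can fail to be Lipschitz continuous. We determine what replaces this property. Suppose that the problem functions have locally Lipschitz Hessians and that the subproblems satisfy the Mangasarian--Fromovitz (Robinson) condition. Then the direction is absolutely continuous with a square-integrable derivative along every line segment, with a bound that has no explicit dependence on the dimensions. Conversely, every such curve is a block of a prox-linear direction. The same regularity holds for local solutions of parametric nonlinear programs under the Mangasarian--Fromovitz condition and the strong second-order condition for all multipliers. We give two applications. First, for data with locally Lipschitz Hessians and all but countably many stepsizes, the relaxed prox-linear method avoids its unstable fixed points from almost every initial point. Any countable set of stepsizes in $(0,1]$ can be exceptional, even for $C^\infty$ data. These results answer a question of Davis and Drusvyatskiy. Second, after a Gaussian shift of the constraint values, a subproblem with a Lipschitz penalty satisfies a Lipschitz perturbation bound with high probability. The constant is explicit, and the failure probability is sharp up to a factor of seven.
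\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the smooth and possibly nonconvex program
\begin{equation}\label{p}
\begin{aligned}
\min_{x\in\R^d}&\quad f(x)\\
\text{s.t.}&\quad c(x)=0,\quad x_j\ge0\ \ (j\in\mathcal B),
\end{aligned}
\end{equation}
where $c:\R^d\to\R^m$ and $\mathcal B\subseteq\{1,\dots,d\}$. Slack variables bring general inequalities to this form. A first-order SQP method moves from $x$ along
\begin{equation}\label{sqp}
s(x)=\argmin_{s\in\R^d}\Big\{\tfrac12\|s+\nabla f(x)\|^2:\ \vartheta c(x)+\nabla c(x)^\top s=0,\ \ x_j+s_j\ge0\ (j\in\mathcal B)\Big\},
\end{equation}
with a fixed $\vartheta\in(0,1]$. This is equivalent to the exact-data form of the subproblem in the stochastic directional decomposition method of Shi and Wang \cite{SW}. For a composite problem $\min_x f(x)+h_0(c(x))+r(x)$, with $h_0$ finite and convex and $r$ closed, proper and convex, the counterpart of \eqref{sqp} is the prox-linear direction
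\begin{equation}\label{pl}
s(x)=\argmin_{s\in\R^d}\ \nabla f(x)^\top s+\tfrac12\|s\|^2+h_0\big(c(x)+\nabla c(x)^\top s\big)+r(x+s).
\end{equation}
The proximal parameter has been absorbed into $f$, $h_0$ and $r$.

Several basic arguments about these methods call for Lipschitz continuity of $s$. Shi and Wang use a Lipschitz bound in the data to pass from the sampled direction to the exact one \cite[Lemma~14]{SW}. They assume only a quantitative Mangasarian--Fromovitz constraint qualification (MFCQ), which allows nonunique multipliers. Davis and Drusvyatskiy \cite{DD} use Lipschitz continuity in $x$ to prove that relaxed proximal point and proximal gradient methods avoid saddles. They could not do so for \eqref{pl}, and they pose the problem of determining the Lipschitz properties of the prox-linear update \cite[Section~1.4]{DD}. Both works lead to the same question: how stable is the direction without the linear independence constraint qualification (LICQ)?

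\subsection{Related work}

\subsubsection*{Stability of parametric programs}
Under LICQ and the strong second-order sufficient condition, local solutions are Lipschitz functions of the parameters \cite{Rob80}. For equality constraints under LICQ, a Lipschitz bound on the direction enters the recent $O(\epsilon^{-3})$ stochastic method of \cite{CSWX}.

Suppose instead that MFCQ holds and that the second-order condition holds for every multiplier. The solution is then locally unique and continuous \cite{Koj}. It is also $\frac12$-H\"older \cite{Gfr} and directionally differentiable \cite{Sha}; see \cite{BS,MN} for broader theories. Robinson \cite{Rob82} showed that it need not be Lipschitz, even for a strongly convex quadratic program. Svaiter \cite{Sva} proved that the exponent $\frac12$ is optimal for the multiobjective steepest descent direction. Lipschitz continuity returns under an additional constant rank condition \cite{Liu,RD}.

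A recent account is \cite{MAC}. It includes a pointwise Lipschitz estimate for finitely many smooth constraints, with a constant that depends on the base point. Such an estimate implies differentiability almost everywhere, but it gives no bound on the integral of the derivative. Likewise, LICQ holds for almost every right-hand side of a sufficiently smooth program \cite{SR}, but this does not bound the Lipschitz constant.

\subsubsection*{Avoidance of saddle points}
The usual proof of saddle avoidance has a local part and a global part \cite{Lee}. The local part shows that the points whose orbits stay near a saddle form a null set. The global part shows that preimages of null sets under the iteration are null. For the prox-linear method, the local part is in \cite{DD}. For gradient-type methods, the global part can be obtained by discarding a small set of stepsizes \cite{BP,MB}. We use that device too.

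\subsection{Challenges}

The difficulty lies in the multiplier. Comparing the optimality conditions of two subproblems bounds the squared change in $s$ by the product of the changes in the multiplier and in the data, plus second-order terms. Under MFCQ the multiplier is bounded but may jump, so this gives only the exponent $\frac12$.

A scalar example shows what that estimate misses. For $\omega>0$, the minimizer of $\frac12s^2+|b+\omega s|$ equals $-b/\omega$ for $|b|\le\omega^2$ and is constant on either side of this interval. Its slope is unbounded as $\omega\to0$. However, the integral of the squared slope equals $2$ for every $\omega$. The task is to prove that such layers have bounded total contribution. Counting them cannot give a useful bound: there may be exponentially many active sets, and a general convex function $h_0$ has no finite list of pieces.

\subsection{Contributions}

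Our starting point is that the squared change of the direction is at most the Bregman divergence of a single Lipschitz convex function. Up to scaling, this function is the optimal value of the subproblem plus a quadratic. Jumps of the multiplier therefore add up to a bounded amount.

We first prove that, for data with locally Lipschitz Hessians and subproblems with bounded multipliers,
\[
\int_0^1\Big\|\frac{d}{dt}s(x+tv)\Big\|^2dt\le 2G\|v\|
\]
along every segment in a bounded region (Theorem~\ref{thm:main}). The constant $G$ depends only on the size of the region and on bounds for the data and multipliers. The same type of estimate holds for local solutions of nonconvex parametric programs under Kojima's conditions, which is the setting of Robinson's counterexample (Theorem~\ref{thm:nlp}). By the Cauchy--Schwarz inequality it implies the classical H\"older bound. We then prove a converse: every $W^{1,2}$ curve is a block of a prox-linear direction along a segment (Theorem~\ref{thm:converse}). To our knowledge, both the estimate and its converse are new.

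Next we complete the global part of the saddle avoidance argument. For data with locally Lipschitz Hessians, it is valid for every convex outer function and all but countably many stepsizes (Theorem~\ref{thm:avoid}). The exception is necessary. There is a $C^\infty$ problem satisfying MFCQ on which, for every rational stepsize in $(0,1]$, an open set of initial points is attracted to a nondegenerate strict saddle (Theorem~\ref{thm:bad}). Thus the guarantee of \cite{DD} for all sufficiently small relaxation parameters does not extend to the prox-linear method.

Finally we treat errors in the data. Under MFCQ alone, no estimator can recover the direction from $N$ noisy constraint values at a uniform rate better than $N^{-1/4}$. For a $\rho$-Lipschitz penalty, a Gaussian shift of the constraint values with standard deviation $\varsigma$ restores a Lipschitz bound with probability $1-\gamma$. Its constant in the constraint values is $(\rho\sqrt m/(\varsigma\gamma))^{1/2}$ (Theorem~\ref{thm:smoothed}). Table~\ref{tab} lists the results.

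Three of our tools have precedents elsewhere. Extracting Sobolev estimates from the remainder in a convexity inequality is familiar in the calculus of variations \cite{San}. Our measure estimate uses the method of sliding paraboloids \cite{CC,Sav}. The random shift follows the viewpoint of smoothed analysis \cite{ST}.

\begin{table}[htbp]
\centering\small
\caption{Stability of the direction without LICQ.}\label{tab}
\begin{tabular}{>{\raggedright\arraybackslash}p{2.7cm}>{\raggedright\arraybackslash}p{4.3cm}>{\raggedright\arraybackslash}p{4.3cm}l}
\toprule
\textbf{Question}&\textbf{Guarantee}&\textbf{Sharpness}&\textbf{Ref.}\\
\midrule
Along segments&$W^{1,2}$&every $W^{1,2}$ curve occurs&Thm.~\ref{thm:main}, \ref{thm:converse}\\[2pt]
On open sets&$W^{1,2}_{\rm loc}$&not $W^{1,2+\varepsilon}_{\rm loc}$&Thm.~\ref{thm:main}, Ex.~\ref{ex}\\[2pt]
Saddle avoidance&all but countably many stepsizes&any countable subset of $(0,1]$ can fail&Thm.~\ref{thm:avoid}, \ref{thm:bad}\\[2pt]
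Shifted data&Lipschitz bound fails with probability at most $\gamma$&it can fail with probability at least $\gamma/7$&Thm.~\ref{thm:smoothed}\\
\bottomrule
\end{tabular}

\smallskip
\parbox{\linewidth}{\footnotesize The first three rows assume locally Lipschitz Hessians. The first two also assume locally bounded subproblem multipliers. The last row concerns a fixed base point and a Lipschitz penalty.}
\end{table}

\subsection{Outline}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:sobolev} proves the stability theorems and their converse. Saddle avoidance is treated in Section~\ref{sec:saddle} and inexact data in Section~\ref{sec:sto}. Section~\ref{sec:concl} concludes. The appendices contain auxiliary results and two local arguments.

\section{Preliminaries and assumptions}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $|E|$ for the Lebesgue measure of a set $E$. The columns of $\nabla c(x)$ are the gradients $\nabla c_i(x)$. The derivative of $s$ is denoted by $\mathrm Ds$. A curve belongs to $W^{1,2}$ if it is absolutely continuous and its derivative is square integrable.

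Both \eqref{sqp} and \eqref{pl} are instances of
\begin{equation}\label{sub}
V(x)=\min_{s\in\R^d}\ g(x)^\top s+\tfrac12\|s\|^2+h\big(b(x)+J(x)^\top s\big),
\end{equation}
where $h:\R^l\to\R\cup\{+\infty\}$ is closed, proper and convex. In both cases $g=\nabla f$ and $J=[\nabla c,\ I_d]$. For \eqref{sqp}, take $b(x)=(\vartheta c(x),x)$ and let $h$ be the indicator of $\{0\}\times\{y:y_j\ge0,\ j\in\mathcal B\}$. For \eqref{pl}, take $b(x)=(c(x),x)$ and $h(z,y)=h_0(z)+r(y)$.

A vector $\lambda\in\R^l$ is a \emph{multiplier} at $x$ if, for some $s$,
\begin{equation}\label{kkt}
g(x)+s+J(x)\lambda=0,\qquad \lambda\in\partial h\big(b(x)+J(x)^\top s\big).
\end{equation}
This $s$ is then the unique solution $s(x)$ of \eqref{sub}. Let $\mathcal U$ be the set of points at which a multiplier exists. For \eqref{sqp}, it is the set of points at which the subproblem is feasible.

\begin{definition}\label{def:reg}
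A point $x$ is \emph{regular} if $0$ lies in the interior of $\dom h-b(x)-J(x)^\top\R^d$.
\end{definition}

This is Robinson's condition for the subproblem. For \eqref{pl}, every point is regular. For \eqref{sqp}, regularity is MFCQ for the subproblem: $\nabla c(x)$ has full column rank, and some feasible $s$ satisfies the bounds strictly. At a feasible $x$, this is MFCQ for \eqref{p}. By Lemma~\ref{lm:mult}, the regular points form an open subset of $\mathcal U$ on which the multipliers are locally bounded.

The next definition describes the regularity that we will establish.

\begin{definition}\label{def:ctrl}
Let $D\subseteq\R^n$ be nonempty and $G\ge0$. A map $y:D\to\R^k$ is \emph{$G$-controlled} if there are $\Phi:D\to\R$ and $\xi:D\to\R^n$ with $\|\xi\|\le G$ such that
\begin{equation}\label{ctrl}
\tfrac12\|y(p')-y(p)\|^2\le\Phi(p')-\Phi(p)-\xi(p)^\top(p'-p)\qquad\text{for all }p,p'\in D.
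\end{equation}
It is \emph{controlled} if this holds for some $G$.
\end{definition}

Statements about the dependence of $s$ on $x$ use the following assumption. For \eqref{sqp} and \eqref{pl}, it holds when $f$ and $c$ have locally Lipschitz Hessians.

\begin{assumption}\label{ass}
The maps $g$, $b$ and $J$ are differentiable on $\R^d$, and their derivatives are locally Lipschitz.
\end{assumption}

\section{Sobolev stability of search directions}\label{sec:sobolev}

We first derive the properties of controlled maps and prove that the direction is controlled. We then turn to general parametric programs and to the converse.

\subsection{SQP and prox-linear subproblems}

Adding \eqref{ctrl} to the same inequality with $p$ and $p'$ exchanged gives
\begin{equation}\label{sym}
\|y(p')-y(p)\|^2\le\big(\xi(p')-\xi(p)\big)^\top(p'-p).
\end{equation}
In particular, controlled maps are $\frac12$-H\"older. Along a line, the right side of \eqref{sym} can be summed.

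\begin{lemma}\label{lm:line}
Let $y$ be $G$-controlled on $D$, and let $[p,p+v]\subseteq D$. Then $u(t)=y(p+tv)$ belongs to $W^{1,2}$, and $\int_0^1\|\dot u\|^2dt\le2G\|v\|$.
\end{lemma}

\begin{proof}
For a partition $0=t_0<\dots<t_N=1$, inequality \eqref{sym} gives
\[
\sum_{i=0}^{N-1}\frac{\|u(t_{i+1})-u(t_i)\|^2}{t_{i+1}-t_i}
\le\sum_{i=0}^{N-1}v^\top\big(\xi(p+t_{i+1}v)-\xi(p+t_iv)\big)\le2G\|v\|.
\]
The left side is the squared $L^2$ norm of the derivative of the piecewise linear interpolant of $u$. Since $u$ is continuous, the interpolants converge uniformly to $u$ as the mesh tends to zero. The claim follows from weak compactness in $L^2$ and weak lower semicontinuity of the norm.
\end{proof}

The next lemma bounds the measure of the set of badly conditioned base points. It places no restriction on the second point $p'$.

\begin{lemma}\label{lm:contact}
Let $y$ be $G$-controlled on $D\subseteq\R^n$. For each $K>0$ there is a closed set $\Gamma_K\subseteq\R^n$ such that
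\begin{equation}\label{calm}
\|y(p')-y(p)\|\le K\|p'-p\|\qquad\text{for all }p\in D\cap\Gamma_K,\ p'\in D,
\end{equation}
and such that every ball $B$ of radius $R>0$ satisfies
\begin{equation}\label{meas}
|B\setminus\Gamma_K|\le\frac{nG}{RK^2}\,|B|.
\end{equation}
If $D$ is open, then $y$ is differentiable almost everywhere and belongs to $W^{1,2}_{\rm loc}(D)$.
\end{lemma}

\begin{proof}
Extend $\Phi$ to $\R^n$ by $\Phi(w)=\sup_{p\in D}\{\Phi(p)+\xi(p)^\top(w-p)\}$. By \eqref{ctrl}, this does not change $\Phi$ on $D$. The extension is convex and $G$-Lipschitz, and $\xi(p)\in\partial\Phi(p)$ for $p\in D$.

Let $\Gamma_K$ be the set of points that maximize $\Phi-\frac{K^2}{2}\|\cdot-z\|^2$ over $\R^n$ for some $z$. A maximizer exists for every $z$, because $\Phi$ is Lipschitz. If $p$ is a maximizer for $z$, then
\begin{equation}\label{upper}
\Phi(w)\le\Phi(p)+K^2(p-z)^\top(w-p)+\tfrac{K^2}{2}\|w-p\|^2\qquad\text{for all }w.
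\end{equation}
Hence $K^2(p-z)$ is the only subgradient of $\Phi$ at $p$. Combining \eqref{upper} with \eqref{ctrl} proves \eqref{calm}. We also see that
\[
Z(p)=p-K^{-2}\nabla\Phi(p)
\]
maps $\Gamma_K$ onto $\R^n$ and moves each point by at most $\delta=G/K^2$. Along a convergent sequence in $\Gamma_K$, the centers $z$ are therefore bounded. Passing to a subsequence shows that $\Gamma_K$ is closed.

We claim that $Z$ is nonexpansive. Let $p,p'\in\Gamma_K$, with gradients $\zeta,\zeta'$, and put $w=p'-K^{-2}(\zeta'-\zeta)$. Bound $\Phi(w)$ from below by the tangent plane at $p$ and from above by \eqref{upper} at $p'$. This gives
\[
\Phi(p')-\Phi(p)-\zeta^\top(p'-p)\ge\frac{\|\zeta'-\zeta\|^2}{2K^2}.
\]
Adding the symmetric inequality yields $(\zeta'-\zeta)^\top(p'-p)\ge K^{-2}\|\zeta'-\zeta\|^2$. Expanding the square now gives $\|Z(p')-Z(p)\|\le\|p'-p\|$.

If $R\le\delta$, then \eqref{meas} is trivial. Otherwise $Z(\Gamma_K\cap B)$ contains the concentric open ball of radius $R-\delta$. A nonexpansive map does not increase Lebesgue measure, so
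\[
|\Gamma_K\cap B|\ge(1-\delta/R)^n|B|\ge(1-n\delta/R)|B|.
\]
This proves \eqref{meas}.

By \eqref{meas}, almost every point lies in some $\Gamma_K$ with $K\in\mathbb N$. If $D$ is open, Stepanov's theorem (Lemma~\ref{lm:classic}) gives differentiability almost everywhere. On a cube in $D$, apply Lemma~\ref{lm:line} to the segments parallel to the axes. By Fubini's theorem and integration by parts on these segments, the partial derivatives are square integrable and are weak derivatives.
\end{proof}

To apply these lemmas, we compare the optimal values of two subproblems. Only one of the two multipliers enters the comparison.

\begin{lemma}\label{lm:basic}
Let $s$ and $s'$ solve \eqref{sub} for data $(g,b,J)$ and $(g',b',J')$, with finite optimal values $V$ and $V'$. Let $\lambda$ be a multiplier for the first problem, and put $e=g'-g+(J'-J)\lambda$. Then
\begin{equation}\label{basic}
V'-V\ge\tfrac12\|s'-s\|^2+e^\top s'+\lambda^\top(b'-b).
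\end{equation}
\end{lemma}

\begin{proof}
The subgradient inequality for $h$ gives
\[
V'-V\ge(g'+J'\lambda)^\top s'-(g+J\lambda)^\top s+\tfrac12\|s'\|^2-\tfrac12\|s\|^2+\lambda^\top(b'-b).
\]
Substitute $g+J\lambda=-s$ and $g'+J'\lambda=e-s$.
\end{proof}

\begin{theorem}[{\bf Sobolev stability of the direction}]\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Let $D$ be a nonempty subset of a closed ball of radius $R$. Choose $L\ge1$ such that, on this ball, $\|g\|\le L$, $\|J\|\le L$, and $g$, $b$, $J$ and their derivatives are $L$-Lipschitz. Suppose that at each $x\in D$ some multiplier has norm at most $\rho$, and put
\[
S=L(1+\rho),\qquad G=4S^2(1+2R).
\]
Then $s$ is $G$-controlled on $D$. Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] If $[x,x+v]\subseteq D$, then $t\mapsto s(x+tv)$ is absolutely continuous and
\[
\int_0^1\Big\|\frac{d}{dt}s(x+tv)\Big\|^2dt\le2G\|v\|.
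\]
\item[(ii)] If $x_0,\dots,x_N\in D$ satisfy $x_{k+1}=x_k+\eta s(x_k)$ with $\eta>0$, then
\[
\sum_{k=0}^{N-1}\|s(x_{k+1})-s(x_k)\|^2\le4GS\eta+G^2N\eta^2.
\]
\item[(iii)] On the open set of regular points, $s$ is continuous, belongs to $W^{1,2}_{\rm loc}$, and is differentiable almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x\in D$ and a multiplier $\lambda$ with $\|\lambda\|\le\rho$, and write $s=s(x)$. By \eqref{kkt}, $\|s\|\le S$. With $s$ and $\lambda$ frozen, define
\[
\psi_x(z)=s^\top g(z)+\lambda^\top b(z)+s^\top J(z)\lambda .
\]
On the ball, $\psi_x$ and its gradient are Lipschitz with constant $L(S+\rho+S\rho)\le2S^2$.

Let $x'\in D$ and $s'=s(x')$. In Lemma~\ref{lm:basic} we have $\|e\|\le S\|x'-x\|$ and
\[
e^\top s'+\lambda^\top\big(b(x')-b(x)\big)=e^\top(s'-s)+\psi_x(x')-\psi_x(x).
\]
Since $e^\top(s'-s)\ge-\frac14\|s'-s\|^2-\|e\|^2$, it follows that
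\[
V(x')-V(x)-\nabla\psi_x(x)^\top(x'-x)\ge\tfrac14\|s'-s\|^2-2S^2\|x'-x\|^2 .
\]
Let $\bar x$ be the center of the ball. Then \eqref{ctrl} holds with
\[
\Phi(x)=2V(x)+4S^2\|x-\bar x\|^2,\qquad \xi(x)=2\nabla\psi_x(x)+8S^2(x-\bar x),
\]
and $\|\xi\|\le G$. Thus $s$ is $G$-controlled. Statement (i) is Lemma~\ref{lm:line}. Statement (iii) follows from \eqref{sym} and Lemmas~\ref{lm:contact} and~\ref{lm:mult}.

For (ii), write $s_k=s(x_k)$ and $\xi_k=\xi(x_k)$. By \eqref{sym},
\begin{align*}
\|s_{k+1}-s_k\|^2&\le\eta(\xi_{k+1}-\xi_k)^\top s_k\\
&=\eta\big(\xi_{k+1}^\top s_{k+1}-\xi_k^\top s_k\big)-\eta\,\xi_{k+1}^\top(s_{k+1}-s_k)\\
&\le\eta\big(\xi_{k+1}^\top s_{k+1}-\xi_k^\top s_k\big)+\tfrac12\eta^2G^2+\tfrac12\|s_{k+1}-s_k\|^2 .
\end{align*}
Sum over $k$ and use $|\xi_k^\top s_k|\le GS$.
\end{proof}

\begin{remark}
Statement (ii) concerns every run that stays in $D$ and involves no randomization. For $N\ge1/\eta$, the mean squared change of the direction is $O(\eta^2)$, as it would be for a Lipschitz field. The H\"older bound alone gives $O(\eta)$.
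\end{remark}

\subsection{General parametric programs}

The argument is not tied to quadratic subproblems. Consider
\begin{equation}\label{nlp}
\min_{y\in\R^k}\ F(y,p)\quad\text{s.t.}\quad C(y,p)\in\mathcal K,
\end{equation}
where $p\in\R^n$, the maps $F$ and $C$ are $C^2$, and $\mathcal K$ is a closed convex cone with polar $\mathcal K^\circ$. A KKT pair $(y,\lambda)$ satisfies $C\in\mathcal K$, $\lambda\in\mathcal K^\circ$, $\lambda^\top C=0$ and $\nabla_y(F+\lambda^\top C)=0$. The following lemma isolates what is needed.

\begin{lemma}\label{lm:minorant}
Let $Y$ and $P$ be open balls, let $y:P\to Y$ and $V:P\to\R$, and let $\sigma,\ell>0$. Suppose that for each $p\in P$ there is a $C^2$ function $\mathcal L$ on $Y\times P$, which may depend on $p$, such that
\begin{enumerate}
\item[(a)] $\|\nabla\mathcal L\|\le\ell$, $\|\nabla^2\mathcal L\|\le\ell$ and $\nabla^2_{yy}\mathcal L\succeq2\sigma I$ on $Y\times P$;
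\item[(b)] $\nabla_y\mathcal L(y(p),p)=0$ and $\mathcal L(y(p),p)=V(p)$;
\item[(c)] $\mathcal L(y(p'),p')\le V(p')$ for every $p'\in P$.
\end{enumerate}
Then $y$ is controlled on $P$.
\end{lemma}

\begin{proof}
Write $y=y(p)$, $y'=y(p')$, $\Delta=p'-p$ and $\zeta(p)=\nabla_p\mathcal L(y,p)$. Then
\begin{align*}
V(p')&\ge\mathcal L(y',p)+\nabla_p\mathcal L(y',p)^\top\Delta-\tfrac\ell2\|\Delta\|^2\\
&\ge V(p)+\sigma\|y'-y\|^2+\zeta(p)^\top\Delta-\ell\|y'-y\|\|\Delta\|-\tfrac\ell2\|\Delta\|^2\\
&\ge V(p)+\zeta(p)^\top\Delta+\tfrac\sigma2\|y'-y\|^2-\ell'\|\Delta\|^2,
\end{align*}
where $\ell'=\ell^2/(2\sigma)+\ell/2$. Take $\Phi(p)=(V(p)+\ell'\|p\|^2)/\sigma$ and $\xi(p)=(\zeta(p)+2\ell'p)/\sigma$.
\end{proof}

\begin{theorem}[{\bf Sobolev stability of parametric programs}]\label{thm:nlp}
Suppose that one of the following conditions holds for \eqref{nlp}.
\begin{enumerate}
\item[(i)] The constraints are finitely many equations $C_i=0$ and inequalities $C_i\le0$. The point $\bar y$ is a KKT point for $\bar p$ and satisfies MFCQ. For every multiplier $\bar\lambda$, the matrix $\nabla^2_{yy}(F+\bar\lambda^\top C)(\bar y,\bar p)$ is positive definite on
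\[
\{v:\nabla_yC_i(\bar y,\bar p)^\top v=0\ \text{ for } i\in A(\bar\lambda)\},
\]
where $A(\bar\lambda)$ indexes the equations and the inequalities with $\bar\lambda_i>0$.
\item[(ii)] The function $F(\cdot,p)$ is strongly convex, uniformly in $p$, and $\lambda^\top C(\cdot,p)$ is convex for all $p$ and all $\lambda\in\mathcal K^\circ$. There is a bounded selection of KKT pairs for $p$ near $\bar p$.
\end{enumerate}
Let $y(p)$ be the local solution given by Lemma~\ref{lm:kojima} in case (i), and the unique solution in case (ii). Then $y$ is controlled on a ball around $\bar p$. In particular, it satisfies the conclusions of Lemmas~\ref{lm:line} and~\ref{lm:contact} there.
\end{theorem}

\begin{proof}
Put $V(p)=F(y(p),p)$. In case (ii), apply Lemma~\ref{lm:minorant} with $\mathcal L=F+\lambda^\top C$, where $\lambda$ is the selected multiplier at $p$.

In case (i), let $\Lambda(p)$ be the multiplier set at $y(p)$. Fix $\bar\lambda\in\Lambda(\bar p)$, write $A=A(\bar\lambda)$, and define
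\begin{equation}\label{al}
\mathcal L(y,p;\lambda)=F(y,p)+\lambda^\top C(y,p)+\frac\beta2\sum_{i\in A}C_i(y,p)^2 .
\end{equation}
We have $C_i(\bar y,\bar p)=0$ for $i\in A$. By the second-order condition, $\nabla^2_{yy}\mathcal L(\bar y,\bar p;\bar\lambda)$ is positive definite once $\beta$ is large. Fix such a $\beta$. There are open balls $Y$, $P$ and $O$, centered at $\bar y$, $\bar p$ and $\bar\lambda$, with two properties. First, condition (a) of Lemma~\ref{lm:minorant} holds uniformly for $\lambda\in O$. Second,
\begin{equation}\label{pos}
\lambda_i>\tfrac\beta2|C_i(y,p)|\quad\text{on }Y\times P\times O,\ \text{ for every inequality index }i\in A .
\end{equation}

Finitely many of the balls $O$ cover the compact set $\Lambda(\bar p)$. Among these, take the smallest $Y$, $P$ and $\sigma$ and the largest $\ell$. By Lemma~\ref{lm:kojima}, we may shrink $P$ so that $y(P)\subseteq Y$ and the same balls cover $\Lambda(p)$ for all $p\in P$.

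Given $p\in P$, choose $\lambda\in\Lambda(p)$ and the function \eqref{al} belonging to a ball that contains $\lambda$. Complementarity and \eqref{pos} give $C_i(y(p),p)=0$ for $i\in A$. This proves (b). At a feasible pair $(y(p'),p')$, inequality \eqref{pos} gives $\lambda_iC_i+\frac\beta2C_i^2\le0$ for the inequalities in $A$. The other constraint terms in \eqref{al} are nonpositive as well. This proves (c).
\end{proof}

\subsection{Sharpness}

Being controlled is the only restriction on a block of the direction.

\begin{theorem}[{\bf Characterization of prox-linear directions}]\label{thm:converse}
For $x=(z,p,w)\in\R^k\times\R^n\times\R$, let $f=0$, $r=0$ and $c(x)=(z,\,wp,\,w-1)$. Let $D\subseteq\R^n$ be nonempty and bounded. For a map $y:D\to\R^k$, the following are equivalent.
\begin{enumerate}
\item[(i)] The map $y$ is controlled.
\item[(ii)] For some Lipschitz convex function $h_0$, the direction \eqref{pl} satisfies $s(0,p,0)=(y(p),0,1)$ for all $p\in D$.
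\end{enumerate}
If $n=1$ and $D=[0,1]$, both statements are equivalent to $y\in W^{1,2}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (ii) implies (i). Assume (i). By \eqref{sym}, $y$ is bounded. Define
\[
H(\alpha,\beta)=\sup_{p\in D}\Big\{\Phi(p)+\xi(p)^\top(\beta-p)+\tfrac12\|y(p)\|^2-y(p)^\top\alpha\Big\}.
\]
At $(\alpha,\beta)=(y(p'),p')$, the term with index $p$ equals
\[
\Phi(p)+\xi(p)^\top(p'-p)+\tfrac12\|y(p)-y(p')\|^2-\tfrac12\|y(p')\|^2 .
\]
By \eqref{ctrl}, this is largest for $p=p'$. The affine functions in the supremum have bounded slopes. Hence $H$ is finite, convex and Lipschitz, and
\begin{equation}\label{subg}
\big(-y(p),\,\xi(p)\big)\in\partial H\big(y(p),p\big)\qquad\text{for all }p\in D .
\end{equation}
Put $h_0(\alpha,\beta,\tau)=H(\alpha,\beta)+M|\tau|$, where $M=1+G\sup_{p\in D}\|p\|$. At $x=(0,p,0)$, subproblem \eqref{pl} minimizes
\[
\tfrac12\|s\|^2+H(s_z,s_wp)+M|s_w-1| .
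\]
By \eqref{subg} and $|1+\xi(p)^\top p|\le M$, zero is a subgradient of this function at $(y(p),0,1)$. This proves (ii).

Now let $D=[0,1]$. By Lemma~\ref{lm:line}, a controlled curve belongs to $W^{1,2}$. Conversely, let $y\in W^{1,2}$, and let $\mu\in L^2$ be the maximal function of $\|\dot y\|$ (Lemma~\ref{lm:classic}). Put $\xi(t)=\int_0^t\mu^2$ and $\Phi(t)=\int_0^t\xi$. On the interval $I$ with distinct endpoints $t$ and $t'$, we have $\mu\ge\|y(t')-y(t)\|/|t'-t|$. Therefore
\[
\Phi(t')-\Phi(t)-\xi(t)(t'-t)=\int_I|t'-\tau|\,\mu(\tau)^2\,d\tau\ge\tfrac12\|y(t')-y(t)\|^2 .
\]
Thus $y$ is controlled.
\end{proof}

The outer function in Theorem~\ref{thm:converse} need not be polyhedral. The following example, in the spirit of \cite{Rob82}, shows that the exponent $2$ is also optimal for \eqref{sqp}.

\begin{example}\label{ex}
Let $\omega(\tau)=e^{-1/\tau^2}$, with $\omega(0)=0$. For $x=(t,w,\tau,z,u,v)$, with bounds on $u$ and $v$, take $\vartheta=1$ and
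\[
f(x)=\tfrac12z^2+u+v,\qquad c(x)=\big(t,\ w-1,\ \tau,\ tw+\omega(\tau)z-u+v\big).
\]
The matrix $\nabla c$ has full column rank everywhere, and the vector $(0,0,0,0,1,1)$ is orthogonal to its columns. Thus every point is regular, and the quantitative MFCQ of \cite{SW}, applied to the bounds on $u$ and $v$, holds on bounded sets.

Write $y=x+s$. The first three linearized constraints fix $y_t=0$, $y_w=1$ and $y_\tau=0$. It remains to minimize $\frac12y_z^2+\frac12(y_u+1-u)^2+\frac12(y_v+1-v)^2$ subject to $y_u,y_v\ge0$ and
\[
\phi+\omega(\tau)y_z-y_u+y_v=0,\qquad \phi:=t(1-w)-\tau\omega'(\tau)z .
\]
Suppose that $\tau\ne0$, $u,v\le\frac12$ and $|\phi|\le\omega^2/2$. The multiplier $\phi/\omega^2$ then certifies the solution
\begin{equation}\label{exsol}
y_z=-\phi/\omega,\qquad y_u=y_v=0 .
\end{equation}

Fix a cube centered at the origin with side at most $1$. For all small $\tau>0$ and all values of $w,z,u,v$ in the cube, formula \eqref{exsol} holds on a $t$-interval in the cube of length at least $2\omega^2/3$. On this interval $|\partial_ts_z|\ge1/(2\omega)$. For every $\varepsilon>0$, the function $\omega(\tau)^{-\varepsilon}$ is not integrable near $0$. Hence $s$ does not belong to $W^{1,2+\varepsilon}$ on any neighborhood of the origin.
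\end{example}

\section{Saddle avoidance for SQP and prox-linear methods}\label{sec:saddle}

We now study Algorithm~\ref{alg}, and write $T_\eta(x)=x+\eta s(x)$ for $x\in\mathcal U$. With the direction \eqref{pl} and a constant stepsize, this is the relaxed prox-linear method of \cite{DD}.

\begin{algorithm}[H]
\caption{Relaxed SQP or prox-linear method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$ and a countable set $\mathcal H\subset(0,\infty)$ of admissible stepsizes.
\FOR{$k=0,1,\dots$}
\STATE Stop if $x_k\notin\mathcal U$. Otherwise compute $s(x_k)$ from \eqref{sub}.
\STATE Choose $\eta_k\in\mathcal H$ and set $x_{k+1}=x_k+\eta_ks(x_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}\label{def:unstable}
An interior point $\bar x$ of $\mathcal U$ is \emph{unstable} if $s(\bar x)=0$, the map $s$ is $C^1$ near $\bar x$, and $\mathrm Ds(\bar x)$ has a positive real eigenvalue.
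\end{definition}

This is the property that \cite[Section~5]{DD} establishes at strict saddles of composite problems, under the hypotheses stated there. For \eqref{p}, we call a KKT point $\bar x$ a \emph{nondegenerate strict saddle} if three conditions hold: LICQ, strict complementarity for the bounds, and $v^\top Qv<0$ for some $v\in\mathcal T$. Here $Q$ is the Hessian of the Lagrangian at $\bar x$, and $\mathcal T$ is the orthogonal complement of the active constraint gradients. Let $\Pi$ be the orthogonal projection onto $\mathcal T$.

\begin{lemma}\label{lm:nondeg}
Let $f$ and $c$ be $C^2$. Every nondegenerate strict saddle $\bar x$ of \eqref{p} is unstable for \eqref{sqp}. If $\vartheta=1$, then $I+\mathrm Ds(\bar x)=\Pi(I-Q)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:nondeg}.
\end{proof}

\subsection{All but countably many stepsizes}

The local step is a standard cone argument, which does not need an invertible Jacobian.

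\begin{lemma}\label{lm:local}
Let $\bar x$ be unstable and $\eta>0$. Then $\bar x$ has a compact neighborhood $B\subseteq\mathcal U$ such that $Z_B=\{x:T_\eta^k(x)\in B\text{ for all }k\ge0\}$ has measure zero.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

The global step is where \cite{DD} needs Lipschitz continuity. Theorem~\ref{thm:main} and Lemma~\ref{lm:contact} take its place, and no constraint qualification is required.

\begin{lemma}\label{lm:luzin}
Under Assumption~\ref{ass}, there is a countable set $\mathcal E\subset(0,\infty)$ with the following property. For every positive $\eta\notin\mathcal E$ and every null set $Z$, the set $\{x\in\mathcal U:T_\eta(x)\in Z\}$ is null.
\end{lemma}

\begin{proof}
For $i\in\mathbb N$, let $D_i$ be the set of points with $\|x\|\le i$ at which some multiplier has norm at most $i$. These sets cover $\mathcal U$. By Theorem~\ref{thm:main}, $s$ is controlled on each nonempty $D_i$. Lemma~\ref{lm:contact} then covers $\mathcal U$, up to a null set, by countably many sets on each of which $s$ is Lipschitz. Each of these restrictions extends to a Lipschitz map on $\R^d$. It therefore suffices to prove the claim for $\hat T_\eta(x)=x+\eta\hat s(x)$, where $\hat s:\R^d\to\R^d$ is Lipschitz.

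The map $\hat s$ is differentiable almost everywhere. Let $N_\eta$ be the measurable set of points at which $\mathrm D\hat s$ exists and $I+\eta\,\mathrm D\hat s$ is singular. A point belongs to at most $d$ of these sets. Hence $\sum_\eta|N_\eta\cap B|\le d|B|$ for every ball $B$ and every finite set of stepsizes. It follows that $N_\eta$ is null for all but countably many $\eta$.

Fix $\eta$ with $N_\eta$ null. Almost every point belongs to one of the sets
\[
E_j=\big\{x:\ \|\hat T_\eta(x')-\hat T_\eta(x)\|\ge\|x'-x\|/j\ \text{ whenever }\|x'-x\|\le1/j\big\},\qquad j\in\mathbb N .
\]
Split each $E_j$ into countably many pieces of diameter at most $1/j$. On each piece, $\hat T_\eta$ is injective and has a Lipschitz inverse. That inverse maps null sets to null sets.
\end{proof}

\begin{theorem}[{\bf Global avoidance of unstable points}]\label{thm:avoid}
Suppose that Assumption~\ref{ass} holds and that $\mathcal H$ is disjoint from the countable set $\mathcal E$ of Lemma~\ref{lm:luzin}. Then, for almost every $x_0$, no run of Algorithm~\ref{alg} with eventually constant stepsizes converges to an unstable point. In particular, this holds for all but countably many constant stepsizes.
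\end{theorem}

\begin{proof}
Fix $\eta\in\mathcal H$. The interiors of countably many neighborhoods $B$ from Lemma~\ref{lm:local} cover all unstable points. Let $Z$ be the union of the corresponding sets $Z_B$ over these neighborhoods and over $\eta\in\mathcal H$. It is a null set.

If a run with eventually constant stepsizes converges to an unstable point, then $x_k\in Z$ for some $k$. Thus $x_0$ lies in the preimage of $Z$ under $T_{\eta_{k-1}}\circ\dots\circ T_{\eta_0}$. There are countably many such compositions. Each preimage is null by Lemma~\ref{lm:luzin}.
\end{proof}

\begin{remark}
The stepsizes may depend on the history. For example, \cite{SW} uses $\eta_k=\tau/(L_g^f+\rho_kL_g^c)$, capped at $1$. Here $L_g^f$ and $L_g^c$ are Lipschitz constants of the gradients, and $\rho_k$ is a nondecreasing merit parameter. Suppose that $\rho_k$ is rounded up to the grid $\{2^j\rho_0:j\ge0\}$. For all but countably many $\tau$, Theorem~\ref{thm:avoid} then applies to the runs along \eqref{sqp} on which $\rho_k$ is bounded and the cap is inactive.

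The setting of \cite{DD} also allows a weakly convex $r$. If $r+\frac\beta2\|\cdot\|^2$ is convex with $\beta<1$, add this quadratic to $r$, subtract it from $f$, and divide the objective by $1-\beta$. The direction \eqref{pl} is unchanged, so this case is covered too.
\end{remark}

\subsection{Exceptional stepsizes}

A Lipschitz direction field has no small exceptional stepsizes. Under MFCQ alone, countability is the best possible conclusion.

\begin{theorem}[{\bf Any countable set of stepsizes can fail}]\label{thm:bad}
Let $\{\eta_j\}_{j\ge1}\subset(0,1]$ and $\varepsilon>0$. There are $C^\infty$ functions $f_0,q:\R^3\to\R$, whose Hessians have norm at most $\varepsilon$ everywhere, with the following properties.
\begin{enumerate}
\item[(i)] For the problem
\begin{equation}\label{badp}
\min_{a\in\R^3,\ u,v\in\R}\ f_0(a)+u+v\quad\text{s.t.}\quad q(a)-u+v=0,\quad u,v\ge0,
\end{equation}
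every point is regular, and there is a nondegenerate strict saddle $x^*=(a^*,0,0)$. For each $j$, Algorithm~\ref{alg} with direction \eqref{sqp}, $\vartheta=1$ and constant stepsize $\eta_j$ converges to $x^*$ from a nonempty open set of points with $u,v>0$.
\item[(ii)] The point $a^*$ is unstable for the prox-linear direction of $f_0+|q|$. For each $j$, the relaxed prox-linear method with stepsize $\eta_j$ converges to $a^*$ from a nonempty open set.
\end{enumerate}
\end{theorem}

\begin{proof}
For each stepsize we build a thin layer in which one step lands exactly on the stable set of the saddle. Write $a=(t,z_1,z_2)$ and $x=(a,u,v)$.

\emph{Step 1: the functions.} Let $\chi:\R\to[0,1]$ be smooth, positive exactly on a bounded open interval in $(2,\infty)$, and of integral $2$. By stretching it, we can make its $C^2$ norm arbitrarily small. Define $\alpha$ by $\alpha''=\chi$ and $\alpha(t)=-t$ for $t\le2$. Then $\alpha'$ has a unique zero $t^*$, and $\chi^*:=\chi(t^*)>0$.

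Put $\kappa_j=1/\eta_j-1$. For $2\kappa_j|z|<1$, define the analytic function
\[
\varphi_j(z)=z\exp\int_0^z\frac{\sqrt{1-4\kappa_j^2\zeta^2}-1}{2\zeta}\,d\zeta .
\]
It satisfies $\varphi_j(0)=0$ and $\varphi_j'(0)=1$. Logarithmic differentiation gives
\begin{equation}\label{ode}
\pi_j(z):=\frac{\varphi_j(z)}{\varphi_j'(z)}=\frac{2z}{1+\sqrt{1-4\kappa_j^2z^2}},\qquad\text{and hence}\qquad\frac{\pi_j(z)}{1+\kappa_j^2\pi_j(z)^2}=z .
\end{equation}
Let $t_j=2^{-j}$. Choose smooth cutoffs $\beta_j(t,z_1)$ with disjoint compact supports. We require that $\beta_j=1$ near $(t_j,0)$ and that its support lie in $\{0<t<1,\ 2\kappa_j|z_1|<1\}$. Set
\[
q_0(t,z_1)=\sum_{j\ge1}\delta_j\,\beta_j(t,z_1)\,e^{\kappa_jt}\varphi_j(z_1),
\]
where $\delta_j>0$ is so small that the $j$th term has $C^{j+2}$ norm at most $\delta2^{-j}$. Then $q_0$ is $C^\infty$ and $q_0(t,0)=0$. It vanishes with all its derivatives for $t\notin(0,1)$. Finally, put
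\[
f_0(a)=\alpha(t)+\chi(t)(\cos z_1-1),\qquad q(a)=q_0(t,z_1)+\chi(t)\sin z_2 .
\]
The Hessian bounds hold when $\delta$ and the $C^2$ norm of $\chi$ are small enough.

\emph{Step 2: the direction.} The constraint gradient of \eqref{badp} never vanishes, and it is orthogonal to $(0,0,0,1,1)$. Hence every point is regular, and $s$ is continuous by Theorem~\ref{thm:main}. The $a$-block of $s$ always has the form $-\nabla f_0-\lambda\nabla q$. Suppose that
\begin{equation}\label{lam}
u,v\le\tfrac12,\qquad\lambda\|\nabla q\|^2=q-\nabla q^\top\nabla f_0\quad\text{for some }|\lambda|\le\tfrac12 .
\end{equation}
Then
\begin{equation}\label{dir}
s(x)=\big(-\nabla f_0-\lambda\nabla q,\ -u,\ -v\big).
\end{equation}
Indeed, this vector satisfies the linearized equation, and the bound multipliers $1-u-\lambda$ and $1-v+\lambda$ are nonnegative.

Let $\Sigma=\{x:z_1=0\}$. We claim that $T_\eta(x)\in\Sigma$ whenever $x\in\Sigma$ and $u,v\le\frac12$. If $t\in(0,1)$, then $\nabla f_0=(-1,0,0)$ and $q=\partial_tq=0$, so \eqref{dir} holds with $\lambda=0$. If $t\notin(0,1)$, then $\partial_{z_1}f_0=\partial_{z_1}q=0$. In both cases $s_{z_1}=0$.

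\emph{Step 3: the saddle.} Let $a^*=(t^*,0,0)$. We have $\nabla f_0(a^*)=0$ and $\nabla q(a^*)=(0,0,\chi^*)$. Thus $x^*$ is a KKT point satisfying LICQ, with equality multiplier $0$ and both bound multipliers equal to $1$. The space $\mathcal T$ is the $(t,z_1)$-plane, and $Q=\mathrm{diag}(\chi^*,-\chi^*,0,0,0)$. So $x^*$ is a nondegenerate strict saddle.

From now on fix $j$ and $\eta=\eta_j$. Lemma~\ref{lm:nondeg} gives
\[
\mathrm DT_\eta(x^*)=\mathrm{diag}\big(1-\eta\chi^*,\ 1+\eta\chi^*,\ 1-\eta,\ 1-\eta,\ 1-\eta\big).
\]
By Step 2, $T_\eta$ therefore restricts to a contraction of a small relatively open ball $O\subset\Sigma$ centered at $x^*$.

\emph{Step 4: a reference orbit.} Start from $\hat x_0=(t_j,0,0,\frac14,\frac14)$. When $z_1=z_2=0$ and $u,v\le\frac12$, condition \eqref{lam} holds with $\lambda=0$. Hence the orbit keeps $z_1=z_2=0$, multiplies $u$ and $v$ by $1-\eta$, and maps $t$ to $t-\eta\alpha'(t)$. The last map is nondecreasing, and $\alpha'<0$ to the left of $t^*$. So $t$ increases to $t^*$, and $\hat x_N\in O$ for some $N\ge1$.

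\emph{Step 5: collapse.} Near $\hat x_0$ we have $\nabla f_0=(-1,0,0)$ and $q=\delta_je^{\kappa_jt}\varphi_j(z_1)$. The equation in \eqref{lam} has the solution
\[
\lambda=\frac{(1+\kappa_j)\,q}{\kappa_j^2q^2+(\partial_{z_1}q)^2},
\]
which is continuous near $\hat x_0$ and vanishes at $\hat x_0$. Thus \eqref{dir} holds on a neighborhood of $\hat x_0$. By \eqref{ode}, on this neighborhood
\[
s_{z_1}=-\lambda\,\partial_{z_1}q=-\frac{(1+\kappa_j)\,\pi_j(z_1)}{1+\kappa_j^2\pi_j(z_1)^2}=-\frac{z_1}{\eta}.
\]
So $T_\eta$ maps a full neighborhood of $\hat x_0$ into $\Sigma$.

If $x_0$ is close enough to $\hat x_0$, continuity keeps $u,v<\frac12$ during the first $N$ steps. By Step 2, the iterates $x_1,\dots,x_N$ lie in $\Sigma$. After shrinking the neighborhood, we also have $x_N\in O$. Hence $x_k\to x^*$, which proves (i).

For (ii), the prox-linear direction is continuous and has the form $-\nabla f_0-\lambda\nabla q$. It equals the $a$-block of \eqref{dir} whenever the equation in \eqref{lam} has a solution with $|\lambda|\le\frac12$. This is the case near $a^*$, so the Jacobian of $T_\eta$ at $a^*$ is the leading $3\times3$ block of the matrix in Step 3. Steps 2--5 now apply with $u$ and $v$ deleted.
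\end{proof}

\section{Stochastic search directions}\label{sec:sto}

We now fix the base point $x$ and perturb the data. The bound in \cite[Lemma~14]{SW} is linear in the errors of the gradient, the Jacobian and the constraint value. It is derived from a pointwise stability theorem, whose constant depends on the base point.

Example~\ref{ex} shows that this dependence cannot be removed under MFCQ. At $x^\tau=(0,0,\tau,0,0,0)$, adding $\pm\omega^2/2$ to the last constraint value changes $s_z$ by $\mp\omega/2$, by \eqref{exsol}. The ratio $1/\omega(\tau)$ is unbounded as $\tau\to0$. This observation concerns the uniformity of that lemma; it does not show that the complexity bounds of \cite{SW} are false. Replacing the sampled direction by another estimator does not remove the loss.

\begin{lemma}\label{lm:minimax}
Let $N\ge2$, and choose $\tau$ with $\omega(\tau)=N^{-1/4}$. Consider the two problems obtained from Example~\ref{ex} by adding $\pm\omega(\tau)^2/2$ to the last constraint. Suppose that the sign can be learned only from $N$ values of this constraint, observed with independent standard Gaussian errors. Then every estimator of $s(x^\tau)$ has error at least $N^{-1/4}/2$ with probability at least $\frac14$ on one of the two problems.
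\end{lemma}

\begin{proof}
The Kullback--Leibler divergence between the two laws of the observations is $N\omega^4/2=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The two directions are at distance $\omega$, so the events that the estimate lies at distance less than $\omega/2$ from each of them are disjoint. The two error probabilities therefore sum to at least $\frac12$.
\end{proof}

Lemma~\ref{lm:contact} shows that such data are rare. Let $h_0:\R^m\to\R$ be convex and $\rho$-Lipschitz with $\rho>0$, and let $r$ be closed, proper and convex. In the rest of this section $J\in\R^{d\times m}$ and $b\in\R^m$, and we write
\begin{equation}\label{pen}
s(g,J,b)=\argmin_s\ g^\top s+\tfrac12\|s\|^2+h_0(b+J^\top s)+r(x+s).
\end{equation}
With $h_0=\rho\|\cdot\|$, $b=\vartheta c(x)$ and $r$ the indicator of the bounds, this gives the solution of \eqref{sqp} whenever \eqref{sqp} has an equality multiplier of norm at most $\rho$.

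\begin{theorem}[{\bf Lipschitz perturbation bound after a random shift}]\label{thm:smoothed}
Fix $x$, $g$, $J$ and $\bar b$. Let $b\sim\mathcal N(\bar b,\varsigma^2I_m)$ with $\varsigma>0$, and let $s=s(g,J,b)$. For $\gamma\in(0,1)$, put
\[
K=\Big(\frac{\rho\sqrt m}{\varsigma\gamma}\Big)^{1/2}.
\]
With probability at least $1-\gamma$, the following bound holds simultaneously for all $(\tilde g,\tilde J,\tilde b)$, where $\tilde s=s(\tilde g,\tilde J,\tilde b)$:
\begin{equation}\label{pert}
\|\tilde s-s\|\le\|\tilde g-g\|+\big(\rho+K\|\tilde s\|\big)\|\tilde J-J\|+K\|\tilde b-b\| .
\end{equation}
Conversely, for all $m$, $\rho$, $\varsigma$ and $\gamma$, there is an instance of \eqref{pen} on which this event fails with probability at least $\gamma/7$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lm:basic} to two subproblems that differ only in $b$. Then $e=0$, and the multiplier associated with $h_0$ has norm at most $\rho$. Hence $b\mapsto s(g,J,b)$ is $\rho$-controlled on $\R^m$. Let $\Gamma_K$ be the set from Lemma~\ref{lm:contact}.

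Let $B_R$ be the ball of radius $R$ around $\bar b$, and let $\nu(R)$ be the Gaussian density on its boundary. Then $-\nu'(R)=R\nu(R)/\varsigma^2$. By Fubini's theorem and \eqref{meas},
\begin{align*}
\mathbb P(b\notin\Gamma_K)&=\int_0^\infty\frac{R\,\nu(R)}{\varsigma^2}\,|B_R\setminus\Gamma_K|\,dR
\le\frac{\rho}{\varsigma^2K^2}\int_0^\infty m|B_R|\,\nu(R)\,dR\\
&=\frac{\rho\,\E\|b-\bar b\|}{\varsigma^2K^2}\le\frac{\rho\sqrt m}{\varsigma K^2}=\gamma .
\end{align*}

Suppose that $b\in\Gamma_K$. Let $\tilde\lambda\in\partial h_0(\tilde b+\tilde J^\top\tilde s)$ be a multiplier for the perturbed subproblem, and put
\[
g'=\tilde g+(\tilde J-J)\tilde\lambda,\qquad b'=\tilde b+(\tilde J-J)^\top\tilde s .
\]
The optimality conditions show that $\tilde s=s(g',J,b')$. The solution of \eqref{pen} is a proximal map evaluated at $-g$, so it is nonexpansive in $g$. Together with \eqref{calm}, this gives
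\[
\|\tilde s-s\|\le\|g'-g\|+K\|b'-b\| .
\]
Since $\|\tilde\lambda\|\le\rho$, inequality \eqref{pert} follows.

For the converse, take $d=m$, $r=0$, $g=0$, $\bar b=0$, $J=I/(2K)$ and $h_0=\rho m^{-1/2}\|\cdot\|_1$. The subproblem separates into coordinates, and $s_i=-2Kb_i$ whenever
\[
|b_i|<\frac{\rho}{4K^2\sqrt m}=\frac{\varsigma\gamma}{4m}.
\]
If this holds for some $i$, a small change of $b_i$ violates \eqref{pert}. The standard Gaussian density exceeds $\frac13$ on $[-\frac14,\frac14]$. So each of these $m$ independent events has probability at least $\gamma/(6m)$. Their union has probability at least $1-e^{-\gamma/6}\ge\gamma/7$.
\end{proof}

\begin{remark}
The constant $K$ does not depend on $d$, on the singular values of $J$, or on the number of bounds. The errors in \eqref{pert} may depend on the shift. For averages of $N$ unbiased samples with finite variance, and fixed $\varsigma$ and $\gamma$, the bound gives the rate $N^{-1/2}$ in place of the rate $N^{-1/4}$ of Lemma~\ref{lm:minimax}. The quantity being estimated is the direction of the shifted subproblem, and the base point must be chosen independently of the shift.
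\end{remark}

\section{Conclusion}\label{sec:concl}

For data with locally Lipschitz Hessians and regular subproblems, SQP and prox-linear directions have $W^{1,2}$ regularity, and the exponent $2$ is optimal. Along segments, this is an exact description of the blocks of prox-linear directions. The underlying inequality yields saddle avoidance outside a countable set of stepsizes, and it yields a Lipschitz perturbation bound for randomly shifted penalty subproblems. Matching examples show that neither conclusion can be improved in general. We have not derived new oracle complexity bounds. Our avoidance theorem also leaves open the case of stepsizes that change infinitely often, and that of saddles near which the direction is not $C^1$.

\begin{thebibliography}{99}\small

\bibitem{BP} J. Bolte and E. Pauwels. A mathematical model for automatic differentiation in machine learning. In \emph{Advances in Neural Information Processing Systems} 33, 2020.

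\bibitem{BS} J. F. Bonnans and A. Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{BL} J. M. Borwein and A. S. Lewis. \emph{Convex Analysis and Nonlinear Optimization}. Second edition, Springer, 2006.

\bibitem{CC} L. A. Caffarelli and X. Cabr\'e. \emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society, 1995.

\bibitem{CSWX} Y. Cui, Q. Shi, X. Wang and X. Xiao. A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. arXiv:2606.28230, 2026.

\bibitem{DD} D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. \emph{Found. Comput. Math.}, 22, 2022. arXiv:1912.07146.

\bibitem{Fed} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{Gfr} H. Gfrerer. H\"older continuity of solutions of perturbed optimization problems under Mangasarian--Fromovitz constraint qualification. In \emph{Parametric Optimization and Related Topics}. Akademie-Verlag, 1987.

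\bibitem{Koj} M. Kojima. Strongly stable stationary solutions in nonlinear programs. In \emph{Analysis and Computation of Fixed Points}. Academic Press, 1980.

\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176, 2019.

\bibitem{Liu} J. Liu. Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections. \emph{SIAM J. Control Optim.}, 33, 1995.

\bibitem{MAC} P. Mestres, A. Allibhoy and J. Cort\'es. Regularity properties of optimization-based controllers. arXiv:2311.13167.

\bibitem{MN} B. S. Mordukhovich and T. T. A. Nghia. Full Lipschitzian and H\"olderian stability in optimization with applications to mathematical programming and optimal control. \emph{SIAM J. Optim.}, 24, 2014.

\bibitem{MB} A.-A. Mu\c{s}at and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

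\bibitem{RD} D. Ralph and S. Dempe. Directional derivatives of the solution of a parametric nonlinear program. \emph{Math. Program.}, 70, 1995.

\bibitem{Rob80} S. M. Robinson. Strongly regular generalized equations. \emph{Math. Oper. Res.}, 5, 1980.

\bibitem{Rob82} S. M. Robinson. Generalized equations and their solutions, part II: applications to nonlinear programming. \emph{Math. Program. Study}, 19, 1982.

\bibitem{San} F. Santambrogio. Regularity via duality in calculus of variations and degenerate elliptic PDEs. \emph{J. Math. Anal. Appl.}, 457, 2018.

\bibitem{Sav} O. Savin. Small perturbation solutions for elliptic equations. \emph{Comm. Partial Differential Equations}, 32, 2007.

\bibitem{Sha} A. Shapiro. Sensitivity analysis of nonlinear programs and differentiability properties of metric projections. \emph{SIAM J. Control Optim.}, 26, 1988.

\bibitem{SW} Q. Shi and X. Wang. Adaptive directional decomposition methods for nonconvex constrained optimization. arXiv:2511.03210, 2025.

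\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51, 2004.

\bibitem{SR} J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.}, 4, 1979.

\bibitem{Ste} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{Sva} B. F. Svaiter. The multiobjective steepest descent direction is not Lipschitz continuous, but is H\"older continuous. \emph{Oper. Res. Lett.}, 46, 2018.

\end{thebibliography}

\appendix
\numberwithin{lemma}{section}

\section{Auxiliary lemmas}

\begin{lemma}[Classical facts]\label{lm:classic}
\leavevmode
\begin{enumerate}
\item[(i)] {\rm(Rademacher--Stepanov \cite[3.1.9]{Fed}.)} A map $y$ on an open subset of $\R^n$ is differentiable at almost every point $p$ at which $\limsup_{p'\to p}\|y(p')-y(p)\|/\|p'-p\|$ is finite.
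\item[(ii)] {\rm(Hardy--Littlewood \cite[Chapter~I]{Ste}.)} If $w\in L^2(0,1)$, then its maximal function $\mu(t)=\sup_I|I|^{-1}\int_I|w|$ belongs to $L^2(0,1)$. The supremum is over nondegenerate intervals $I\subseteq[0,1]$ containing $t$.
\end{enumerate}
\end{lemma}

\begin{lemma}[{Kojima \cite[Theorem~7.2]{Koj} and Robinson \cite{Rob82}; see also \cite{RD}}]\label{lm:kojima}
Under condition (i) of Theorem~\ref{thm:nlp}, there is a continuous map $y(\cdot)$ near $\bar p$, with $y(\bar p)=\bar y$, such that $y(p)$ is the unique local solution of \eqref{nlp} in a fixed neighborhood of $\bar y$. Its multiplier sets $\Lambda(p)$ are nonempty and compact. Every open set that contains $\Lambda(\bar p)$ also contains $\Lambda(p)$ for all $p$ close enough to $\bar p$.
\end{lemma}

The next fact is standard. We include a proof for a general convex function $h$.

\begin{lemma}\label{lm:mult}
Let $g$, $b$ and $J$ be continuous, and let $\bar x$ be regular. On some neighborhood of $\bar x$, all points are regular, and multipliers exist and are uniformly bounded.
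\end{lemma}

\begin{proof}
Choose $\delta>0$, $z_i\in\dom h$ and $s_i\in\R^d$, for $i=1,\dots,2l$, such that the vectors
\[
w_i(x)=z_i-b(x)-J(x)^\top s_i
\]
are, at $x=\bar x$, the $2l$ signed coordinate vectors multiplied by $\delta$. For $x$ near $\bar x$,
\begin{equation}\label{span}
\max_i\lambda^\top w_i(x)\ge\frac{\delta\|\lambda\|}{2\sqrt l}\qquad\text{for all }\lambda\in\R^l .
\end{equation}
Hence the convex hull of the $w_i(x)$ contains a ball around $0$, and $x$ is regular. The objective of \eqref{sub} is then closed, proper and strongly convex, so it has a minimizer $s$. The subdifferential chain rule \cite[Theorem~3.3.5]{BL} applies under the condition of Definition~\ref{def:reg} and gives a multiplier.

For any multiplier $\lambda$, the subgradient inequality at $z_i$ and \eqref{kkt} give
\[
h(z_i)+g(x)^\top s_i+\tfrac12\|s_i\|^2\ge V(x)+\lambda^\top w_i(x)+\tfrac12\|s_i-s\|^2 .
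\]
The left side is bounded near $\bar x$. The function $V$ is bounded below there, because $h$ has an affine minorant. Thus \eqref{span} bounds $\|\lambda\|$.
\end{proof}

\section{Supporting proofs}

\subsection{Proof of Lemma \ref{lm:nondeg}}\label{app:nondeg}

\begin{proof}
Let the columns of $E$ be the coordinate vectors of the bounds that are active at $\bar x$. Consider the following linear system in $(s,\lambda,\mu)$:
\[
s+\nabla f(x)+\nabla c(x)\lambda-E\mu=0,\qquad\vartheta c(x)+\nabla c(x)^\top s=0,\qquad E^\top(x+s)=0 .
\]
By LICQ it is nonsingular for $x$ near $\bar x$, so its solution is $C^1$ in $x$. At $\bar x$ we have $s=0$ and $\mu>0$. For nearby $x$, therefore, $\mu>0$ and the remaining bounds hold strictly at $x+s$. So the system gives the solution of \eqref{sqp}.

Differentiating at $\bar x$ in a direction $v$ yields
\[
\Pi(\mathrm Ds\,v+Qv)=0,\qquad\nabla c(\bar x)^\top(\vartheta v+\mathrm Ds\,v)=0,\qquad E^\top(v+\mathrm Ds\,v)=0 .
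\]
If $v\in\mathcal T$, then $\mathrm Ds\,v\in\mathcal T$ and $\mathrm Ds\,v=-\Pi Qv$. The restriction of $-\Pi Q$ to $\mathcal T$ is symmetric and has a positive eigenvalue. Hence $\bar x$ is unstable. If $\vartheta=1$, then $v+\mathrm Ds\,v\in\mathcal T$ for every $v$, and so $v+\mathrm Ds\,v=\Pi(v-Qv)$.
\end{proof}

\subsection{Proof of Lemma \ref{lm:local}}\label{app:local}

\begin{proof}
Let $A=I+\eta\,\mathrm Ds(\bar x)$. Write $\R^d=E^u\oplus E^c$, where these are the invariant subspaces for the eigenvalues of modulus greater than $1$ and at most $1$, respectively. Then $E^u\ne\{0\}$. There are constants $1<\theta'<\theta$ and norms on the two subspaces such that $A$ expands $E^u$ by a factor of at least $\theta$ and has norm at most $\theta'$ on $E^c$. Let $\|\cdot\|_*$ be the maximum of the norms of the two components.

Choose a closed $\|\cdot\|_*$-ball $B$ around $\bar x$ on which $x\mapsto T_\eta(x)-Ax$ has Lipschitz constant at most $(\theta-\theta')/2$. Put $\bar\theta=(\theta+\theta')/2>1$.

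Let $x,x'\in Z_B$ with $x'-x\in E^u$, and let $\Delta_k=T_\eta^k(x')-T_\eta^k(x)$. If $\|\Delta_k^u\|_*\ge\|\Delta_k^c\|_*$, then
\[
\|\Delta_{k+1}^u\|_*\ge\bar\theta\,\|\Delta_k^u\|_*\ge\|\Delta_{k+1}^c\|_* .
\]
By induction, $\|\Delta_k^u\|_*\ge\bar\theta^k\|\Delta_0\|_*$ for all $k$. Since $B$ is bounded, $\Delta_0=0$. Thus the compact set $Z_B$ meets each translate of $E^u$ in at most one point. By Fubini's theorem, it has measure zero.
\end{proof}

\end{document}
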